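# How Much Can Token Order Help in Estimating Watermark Proportions?

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax theory for estimating the watermarked proportion of a hybrid AI–human text ignores the order of the tokens, although such texts are written in passages. We determine how much order can help when a text of $n$ tokens changes author $O(k)$ times. If the law of the watermarked pivotal statistics is known, the rate $n^{-1/2}$ can be improved exactly when $k=o(\sqrt n)$. For the green-red list watermark, the minimax error is of order $(k/n)\log(en/k)$, so estimating the proportion is no easier than locating the passages. For the Gumbel-max watermark with unknown next-token probabilities bounded by $1-\Delta$, we find the exact error exponent at every polynomial growth rate of $k$ by solving an obstacle problem in the complex plane. This exponent can have a plateau: for $\Delta\le1/3$, it equals $\frac2\pi\arcsin\sqrt\Delta$ over a polynomially wide range of $k$. The lower bound persists under any minimum passage length of order $o(\log n)$, whereas passages longer than $C\log n$ allow a faster rate, which we also determine.

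## 1 Introduction

A text watermark lets the holder of a secret key recognize the output of a large language model (LLM) [3, 4]. Many documents are written partly by a person and partly by a model, so a verifier often wants to know how much of a document is watermarked.

Li, Wen, He, Wu, Long and Su [1] turned this question into the estimation of a mixture weight. They obtained the optimal rate $n^{-1/2}$ when a surrogate model supplies the law of the watermarked pivotal statistics. They also showed that the weight is not identifiable for the green-red list watermark. Chai and Wang [2] removed the surrogate for the Gumbel-max watermark. If no next-token probability exceeds $1-\Delta$, their estimator has error $O(n^{-\kappa})$, where

$$\kappa=\tfrac2\pi\arctan\sqrt\Delta .$$

Both papers draw the author of each token independently, and their estimators are unchanged when the pivotal statistics are shuffled. In practice, people paste in sentences and rewrite paragraphs. Even a single substitution erases the watermark from several consecutive positions. For this reason, [1] leaves order-sensitive estimation as an open direction. We determine how far it can improve these rates.

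### 1.1 Our Contributions

Table 1 lists the minimax errors for texts with at most $2k$ changes of author. Every entry has matching upper and lower bounds, up to powers of $\log n$.

| Setting | Order ignored | Passages of any length | All passages longer than $C\log n$ |
|---|---|---|---|
| Known alternative | $n^{-1/2}$ | $\min\{k/n,\ n^{-1/2}\}$ | $\sqrt k/n$ |
| Green-red list | $1$ | $k/n$ | $k/n$ |
| Gumbel-max | $n^{-\kappa}$ | $n^{-\alpha(b)}$, where $k=n^{1-b}$ | $k^{1-\kappa}/n$ |

*Table 1. Minimax mean absolute errors. The exponent $\alpha$ is defined in (4).*

**A reduction for general watermarks.** Up to a logarithmic change in $k$, order is worth as much as being told that all but $k$ tokens have one specified author (Theorem 3.3).

**The exact Gumbel-max exponent.** Our main result, Theorem 4.3, determines $\alpha(b)$ for all $b\in[0,1]$ and $\Delta\in(0,1)$. It exceeds $\kappa$ for every $b>0$, but longer passages do not always help. For example, when $\Delta=1/4$ the rate of [2] is about $n^{-0.295}$. The optimal rate is $n^{-1/3}$ for every $k$ between $n^{2/3}$ and $n^{1-1/(2\pi)}\approx n^{0.84}$.

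**Rates up to constants.** For a known alternative and for the green-red list watermark, we also determine the logarithmic factors (Theorems 4.1 and 4.2).

**A critical passage length.** A minimum passage length of $o(\log n)$ leaves $\alpha(b)$ unchanged. A minimum length of $C\log n$ strictly increases the exponent for $0<b<1$ (Theorem 4.5).

### 1.2 Related Work

The closest work is that of Chai and Wang [2]. They express the bias and variance of a linear estimator through an analytic function on a slit disc, and we build on this idea. Their lower bound for pivotal statistics has exponent $\min\{1/2,c\sqrt\Delta\}$. Their upper exponent $\kappa$ is the endpoint $b=0$ of our curve. Passage structure adds a second variance constraint, which is responsible for the free boundary and the plateau.

Other papers use order for different tasks. Li, Li and Zhang [6] and Zhao et al. [7] locate watermarked segments. He et al. [9] use the clustering of watermark signals to sharpen simultaneous lower confidence bounds on proportions. Chen [10] certifies counts in all intervals and studies limits caused by hidden request histories. Blanchet et al. [8] derive phase transitions for coordinatewise localization rules. To our knowledge, the minimax error of proportion estimation has not been determined as a function of the number of passages.

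Several of our tools are established. A factor $\log(1+n/k^2)$ with an elbow at $k=\sqrt n$ appears in sparse functional estimation [12]. Brunel [11] found a logarithmic gap between short and long segments when one segment is estimated. The duality between linear estimators and two-point lower bounds is developed in [13, 14], and [15] combines it with complex analysis. The use of $L^2$ extension [16, 17] to approximate a subharmonic function by logarithms of holomorphic functions goes back to Demailly [18].

## 2 Preliminaries

At position $t$, an LLM forms a next-token prediction (NTP) distribution $P_t$ on a finite vocabulary $\mathcal W$ and selects a token with the help of a pseudorandom variable. The verifier reduces the token and this variable to a pivotal statistic, or *pivot*, $Y_t$ [5]. Under ideal pseudorandomness, $Y_t$ has a known law $\mu_0$ at a human position and a law $\mu_{1,P_t}$ at a watermarked position. As in [1], all estimators are functions of $Y_1,\dots,Y_n$.

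We describe the verifier's knowledge by a convex set $\mathcal Q$ of possible watermarked laws, and write $Qh=\int h\,dQ$.

**Assumption 2.1.** There are a score $f$ with values in $[0,1]$ and a number $\eta>0$ such that $Qf\ge\mu_0f+2\eta$ for all $Q\in\mathcal Q$. Moreover, some $Q_*\in\mathcal Q$ has a density with $B:=\int(dQ_*/d\mu_0)^2\,d\mu_0<\infty$.

**Three settings.** Call $P$ *$\Delta$-regular* if $\max_wP_w\le1-\Delta$. The following settings satisfy Assumption 2.1.

- *Known alternative.* Here $\mathcal Q=\{Q_*\}$, with $Q_*\ne\mu_0$ and $B<\infty$. This corresponds to a perfect surrogate and i.i.d. NTP distributions, the case used for the lower bound in [1].

- *Green-red list* [4]. Here $\mu_0=\mathrm{Ber}(\gamma)$ and $\mathcal Q=\{\mathrm{Ber}(p):p_-\le p\le p_+\}$, where $0<\gamma<p_-<p_+<1$. The interval represents the range of the green-token probability over the possible NTP distributions.

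- *Gumbel-max* [3]. Here $\mu_0$ is uniform on $(0,1)$, and $\mu_{1,P}$ has distribution function $\sum_wP_wy^{1/P_w}$ [5]. The set $\mathcal Q$ is the convex hull of the laws $\mu_{1,P}$ with $P$ $\Delta$-regular. We assume $|\mathcal W|\ge\lceil2/(1-\Delta)\rceil+2$. The score $f(y)=y$ works because $\mu_{1,P}f=\sum_wP_w/(1+P_w)\ge1/(2-\Delta)$. We take $Q_*=\mu_{1,P_*}$ for a $\Delta$-regular $P_*$ with an entry equal to $1-\Delta$.

Throughout, $1\le k\le n$ are integers and $n$ is sufficiently large. Constants may depend on the setting, and on $b$ where it appears.

## 3 Order-Sensitive Estimation Methods

Section 3.1 defines the problem, Section 3.2 reduces it to nearly pure texts, and Section 3.3 gives the estimators.

### 3.1 Target Estimand

**Model 1.** There is a filtration $(\mathcal F_t)$ to which $(Y_t)$ is adapted. A label $\theta_t\in\{0,1\}$ and a law $Q_t\in\mathcal Q$ are $\mathcal F_{t-1}$-measurable, and

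$$Y_t\mid\mathcal F_{t-1}\sim(1-\theta_t)\mu_0+\theta_tQ_t .$$

The estimand is the realized proportion $\varepsilon=\frac1n\sum_t\theta_t$.

Both the author and the NTP distribution may therefore depend on the past. A *switch* is an index $t$ with $\theta_t\neq\theta_{t+1}$, and a *passage* is a maximal interval of constant label. With $S$ denoting the number of switches, set

$$R(n,k)=\inf_{\hat\varepsilon}\ \sup_{\mathbb ES\le2k}\mathbb E|\hat\varepsilon-\varepsilon| .$$

An instance is *fixed* if all $\theta_t$ and $Q_t$ are nonrandom, so that the pivots are independent. Let $R_L(n,k)$ be the minimax error over fixed instances with $S\le2k$ whose passages all have length at least $L$. Then $R_L\le R_1\le R$. Our lower bounds on rates use only fixed instances.

*Remark.* The model of [1] arises when the labels are independent coin flips, and is covered by $k=n$. The success probability of the coin differs from $\varepsilon$ by $O(n^{-1/2})$ in mean.

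An estimator that ignores order gains nothing from passage structure.

**Lemma 3.1.** If $\hat\varepsilon$ is a symmetric function of the pivots, its worst-case error over fixed instances with at most one switch is at least $R_1(n,n)$.

### 3.2 Reduction to Nearly Pure Texts

We guess each label from the preceding pivots only. Put $W=\lceil\eta^{-2}\log(en/k)\rceil$ and $m=4kW$. Let $\hat\theta_t=0$ for $t\le W$, and otherwise let

$$\hat\theta_t=\mathbf 1\Big\{\frac1W\sum_{i=t-W}^{t-1}f(Y_i)>\mu_0f+\eta\Big\}.\tag{1}$$

**Lemma 3.2.** If $\mathbb ES\le2k$, then $\mathbb E\,\#\{t:\hat\theta_t\ne\theta_t\}\le m$.

For $j\in\{0,1\}$, let $R^{(j)}(n,k)$ be the minimax error over instances with $\mathbb E\,\#\{t:\theta_t\ne j\}\le k$.

**Theorem 3.3.** Under Assumption 2.1,

$$\max_jR^{(j)}(n,k)\le R(n,k)\le R^{(0)}(n,m)+R^{(1)}(n,m).$$

### 3.3 Estimation Methods

**Counting predicted labels.** By Lemma 3.2, the estimator $\hat\varepsilon_{\rm cnt}=\frac1n\sum_t\hat\theta_t$ has error at most $m/n$.

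**Switching between weight functions.** Let $k=\lceil n^{1-b}\rceil$. For $j\in\{0,1\}$, put $\rho_j=1$ and $\rho_{1-j}=n^{-b}$, and define

$$\mathcal L_j(h)=\rho_1\sup_{Q\in\mathcal Q}|Qh|+n^{-1/2}\Big(\rho_0\,\mu_0h^2+\rho_1\sup_{Q\in\mathcal Q}Qh^2\Big)^{1/2}.\tag{2}$$

This convex criterion adds bounds on the bias and standard deviation for a text whose labels are mostly $j$. Let $h_j$ minimize it, to within a factor of two, subject to $\mu_0h=1$. The switching estimator is

$$\hat\varepsilon_{\rm sw}=1-\frac1n\sum_{t=1}^nh_{\hat\theta_t}(Y_t).\tag{3}$$

The weight function at position $t$ is selected before $Y_t$ is read, so the selection introduces no additional bias.

## 4 Theoretical Analysis

All proofs are in Appendix A.

### 4.1 Accuracy with a Known Alternative

**Theorem 4.1.** With a known alternative,

$$R(n,k)\asymp R_1(n,k)\asymp\min\Big\{\frac kn\log\Big(e+\frac n{k^2}\Big),\ \frac1{\sqrt n}\Big\}.$$

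The rate of [1] thus remains optimal among order-sensitive estimators until the average passage is much longer than $\sqrt n$.

### 4.2 Accuracy for the Green-Red List Watermark

**Theorem 4.2.** For the green-red list watermark,

$$R(n,k)\asymp R_1(n,k)\asymp\frac kn\log\frac{en}k .$$

Order therefore overcomes the non-identifiability found in [1] exactly when $k=o(n)$. The error of a proportion computed from estimated labels is at most the fraction of wrong labels. Together with Lemma 3.2, this shows that estimation and localization in Hamming loss have the same minimax order, including the logarithm.

### 4.3 The Minimax Exponent for the Gumbel-max Watermark

Each term of Theorem 3.3 contributes an exponent. Mostly human text contributes

$$\beta_0(b)=\kappa+(1-2\kappa)b .$$

Mostly watermarked text contributes $\beta_1(b)$, where $\beta_1(0)=\kappa$. For $0<b<2\Delta/\pi$, let $\phi_1,\phi_0\in(0,\pi/2)$ be the unique solutions of

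$$\phi_1+\frac{\sin\phi_1}b=\frac{\pi(1+\Delta)}{2\Delta},\qquad\phi_0+\frac{\cos\phi_1}b\tan\phi_0=\frac{\pi(1-\Delta)}{2\Delta},$$

and set

$$\beta_1(b)=\frac1\pi\arccos\frac{\tan\phi_0}{\tan\phi_1}+\frac b\pi\arccos\frac{\sin\phi_0}{\sin\phi_1}.$$

For $b\ge2\Delta/\pi$, set

$$\beta_1(b)=\begin{cases}\kappa^\star:=\frac2\pi\arcsin\sqrt\Delta,&\Delta\le1/2,\\[2pt]\frac12+b\big(1-\frac1{2\Delta}\big),&\Delta>1/2.\end{cases}$$

Finally, let

$$\alpha(b)=\max\big\{b,\ \min\{\beta_0(b),\beta_1(b)\}\big\}.\tag{4}$$

**Theorem 4.3.** Consider the Gumbel-max watermark. Fix $\Delta\in(0,1)$ and $b\in[0,1]$, and let $k=\lceil n^{1-b}\rceil$.

(a) $R(n,k)\le C(\log n)^4\,n^{-\alpha(b)}$. The bound is attained by $\hat\varepsilon_{\rm cnt}$ if $\alpha(b)=b$, and by $\hat\varepsilon_{\rm sw}$ otherwise.

(b) For every integer sequence $1\le L=o(\log n)$,

$$R_L(n,k)\ge\Big(\frac{C\log n}L\Big)^{-L/2}n^{-\alpha(b)}=n^{-\alpha(b)-o(1)}.$$

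In particular, $R(n,k)\ge c(\log n)^{-1/2}n^{-\alpha(b)}$.

**Corollary 4.4.** We have $\alpha(b)>\kappa$ for every $b>0$. If $\Delta\le1/3$, then $\alpha(b)=\max\{b,\beta_1(b)\}$, and hence

$$\alpha(b)=\kappa^\star\ \text{ for }\ \frac{2\Delta}\pi\le b\le\kappa^\star,\qquad\alpha(b)=b\ \text{ for }\ b\ge\kappa^\star .$$

The gain and the plateau have different causes. Small pivots are rare inside watermarked text, so $h_1$ can be large on them at little cost in variance. This raises the exponent from $\kappa$ to $\kappa^\star$. However, by varying its NTP distributions, the model can conceal a human fraction of about $n^{-\kappa^\star}$. Reducing $k$ does not rule this out until $k/n$ falls below that fraction.

### 4.4 Accuracy When All Passages Are Long

**Theorem 4.5.** Suppose that $L\ge6\lceil2\eta^{-2}\log n\rceil$ and $(k+1)(L+1)\le n$. Up to powers of $\log n$, the error $R_L(n,k)$ equals $\sqrt k/n$ with a known alternative, $k/n$ for the green-red list watermark, and $k^{1-\kappa}/n$ for the Gumbel-max watermark.

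The last rate has exponent $b+\kappa(1-b)$. For $0<b<1$, this exceeds both $b$ and $\beta_0(b)$, and hence $\alpha(b)$. The restriction $L=o(\log n)$ in Theorem 4.3(b) therefore cannot be relaxed to $L=O(\log n)$.

## 5 Discussion

We have determined the minimax value of token order in three standard settings. Without a surrogate, a switching estimator improves the Gumbel-max rate of [2] whenever passages are polynomially long on average. The improvement is limited by the model's ability to imitate short human insertions.

Several questions remain. Our estimators use bounds on $k$ and $\Delta$, and we have not studied adaptation to them. The powers of $\log n$ in Theorems 4.3 and 4.5 are not optimized, and the upper bounds of Theorem 4.5 are proved only for fixed instances. We do not know the exponent when the minimum passage length is a small constant times $\log n$. Our lower bounds concern pivots. The full pseudorandom vectors allow an error of order $(n\Delta^{|\mathcal W|-1})^{-1/2}$ [2], although this bound is informative only when $n$ is exponential in the vocabulary size. Finally, the results are asymptotic, and we have not evaluated the estimators on generated text.

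## Appendix A. Proofs of Theoretical Analysis

**Notation.** We write $\Lambda=\log n$. The set $\mathcal Q_L$ is the convex hull of the products $Q_1\otimes\dots\otimes Q_L$ with $Q_i\in\mathcal Q$. The *test* of a block of positions is the indicator that the average of $f(Y_t)$ over the block exceeds $\mu_0f+\eta$. Randomized estimators may be used freely, since averaging out their randomness does not increase the absolute error.

### A.1 Proofs of the Results in Section 3

*Proof of Lemma 3.1.* Given a fixed instance, permute its positions so that the labels are sorted. This leaves at most one switch. It changes neither $\varepsilon$ nor the law of a symmetric estimator. ∎

*Proof of Lemma 3.2.* All but at most $W+SW$ positions $t$ satisfy $t>W$ and $\theta_{t-W}=\dots=\theta_t$. At such a position, $\hat\theta_t\neq\theta_t$ implies

$$\Big|\sum_{i=t-W}^{t-1}\big(f(Y_i)-\mathbb E[f(Y_i)\mid\mathcal F_{i-1}]\big)\Big|\ge\eta W .$$

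By the Azuma–Hoeffding inequality, this event has probability at most $2e^{-2\eta^2W}\le k/n$. The expected number of errors is therefore at most $(2k+1)W+k\le m$. ∎

*Proof of Theorem 3.3.* The first inequality holds because $S\le2\,\#\{t:\theta_t\ne j\}$.

For the second, form two sequences of length $n$. Sequence $j$ keeps $Y_t$ when $\hat\theta_t=j$. Otherwise it uses a fresh draw, from $\mu_0$ if $j=0$ and from $Q_*$ if $j=1$. Since $\hat\theta_t$ is predictable, each sequence follows Model 1. The label of sequence $j$ differs from $j$ only where $\hat\theta_t\ne\theta_t$. By Lemma 3.2, its proportion $\varepsilon^{(j)}$ can be estimated with error arbitrarily close to $R^{(j)}(n,m)$. The claim follows from

$$\varepsilon=\varepsilon^{(0)}+\varepsilon^{(1)}-\tfrac1n\#\{t:\hat\theta_t=0\}.\qquad∎$$

### A.2 Proof of Theorem 4.1

**Lemma A.1.** Under Assumption 2.1, let $i\le k$ and $L$ be positive integers with $i^2(2B)^L\le n/8$. Then $R_L(n,k)\ge iL/(4n)$.

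*Proof.* Let $g=\lfloor n/(2iL)\rfloor\ge n/(4iL)$. Divide the first $igL\le n/2$ positions into $i$ groups, each made of $g$ blocks of length $L$. In each group, choose one block uniformly and watermark it with law $Q_*$. Leave everything else human. All these instances are admissible and have $\varepsilon=iL/n$.

Relative to a fully human text, the resulting mixture satisfies

$$1+\chi^2=\Big(1+\frac{B^L-1}g\Big)^i\le\exp\Big(\frac{4i^2LB^L}n\Big)\le e^{1/2}.$$

The total variation distance is thus at most $1/2$, and Le Cam's two-point bound gives the claim. ∎

**Lower bound.** If $k^2\le n/(16B)$, apply the lemma with $i=k$ and

$$L=\Big\lfloor\frac{\log(n/(8k^2))}{\log(2B)}\Big\rfloor\asymp\log\Big(e+\frac n{k^2}\Big).$$

Otherwise, apply it with $L=1$ and $i=\lfloor\sqrt{n/(16B)}\rfloor$.

**Upper bound.** The bounded function $h=(Q_*f-f)/(Q_*f-\mu_0f)$ satisfies $\mu_0h=1$ and $Q_*h=0$. The error of $1-\frac1n\sum_th(Y_t)$ is therefore an average of bounded martingale differences, and is $O(n^{-1/2})$.

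For the other term, use consecutive blocks of length $W=\lceil\eta^{-2}\log(e+n/k^2)\rceil$ and discard the remainder. Let $\psi_i$ be the test of block $i$. Let $p_0$ and $p_1$ be its means under $\mu_0^{\otimes W}$ and $Q_*^{\otimes W}$. Hoeffding's inequality gives $\max\{p_0,1-p_1\}\le\min\{e^{-2},k^2/n\}$. Set

$$Z_i=\frac{\psi_i-p_0}{p_1-p_0}\in[-2,2],\qquad\hat\varepsilon=\frac Wn\sum_iZ_i .$$

Let $\ell_i$ be the first label of block $i$. For the analysis, replace all pivots after the first switch inside the block by fresh draws from the law for label $\ell_i$. Call the resulting statistic $Z_i'$. Because labels are predictable, the modified block is conditionally i.i.d. given the past. The variables $Z_i'-\ell_i$ are then martingale differences with variance at most $4k^2/n$.

The contribution of block $i$ to $n(\hat\varepsilon-\varepsilon)$ equals $W(Z_i'-\ell_i)$ unless the block contains a switch. In that case the two differ by at most $6W$. Hence

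$$n\,\mathbb E|\hat\varepsilon-\varepsilon|\le2k\sqrt W+12kW+W\le15kW.\qquad∎$$

### A.3 Proof of Theorem 4.2

The estimator $\hat\varepsilon_{\rm cnt}$ gives the upper bound. For the lower bound, monotonicity in $k$ allows us to assume $k\le n/(2D)$, where

$$a=\frac{p_+-\gamma}{p_+-p_-}>1,\qquad D=2a-1 .$$

We have $\mu_0=a\,\mathrm{Ber}(p_-)-(a-1)\,\mathrm{Ber}(p_+)$. Expanding the $L$-th tensor power and collecting terms by sign gives

$$\mu_0^{\otimes L}=\tfrac{D^L+1}2Q_+-\tfrac{D^L-1}2Q_-,\qquad Q_\pm\in\mathcal Q_L .$$

Thus $q\mu_0^{\otimes L}+(1-q)Q_-$ equals $Q_+$ at $q=2/(D^L+1)$. By convexity, it belongs to $\mathcal Q_L$ for all $0\le q\le D^{-L}$.

Take $L=\lfloor\log(n/k)/\log(2D)\rfloor\ge1$, $N=\lfloor n/L\rfloor$ and $q=k/(2N)$. Then $q\le kL/n\le D^{-L}$. Independently, make each of $N$ blocks human with probability $q$, and watermarked with law $Q_-$ otherwise. Watermark the remaining positions with law $Q_*$. The pivots have exactly the law of a mixture of fully watermarked fixed instances.

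Let $J\sim\mathrm{Bin}(N,q)$ count the human blocks. Any estimator with worst-case error $r$ must satisfy

$$\mathbb E|\hat\varepsilon-1|\le r,\qquad\mathbb E\big[|\hat\varepsilon-1+JL/n|\,\mathbf 1\{J\le k\}\big]\le r .$$

By the triangle and Markov inequalities,

$$2r\ge\frac Ln\,\mathbb E[J\mathbf 1\{J\le k\}]=\frac{kL}{2n}\,\mathbb P\big(\mathrm{Bin}(N-1,q)<k\big)\ge\frac{kL}{4n}.\qquad∎$$

### A.4 The Obstacle Problem

In Sections A.4–A.6 we work with $x=-\log y$. In this variable, $\mu_0$ has density $e^{-x}$ and $\mu_{1,P}$ has density $\sum_we^{-x/P_w}$, where zero entries contribute nothing. Means of a weight function are therefore sums of values of its Laplace transform. Put

$$\lambda=\frac1{1-\Delta},\quad\tau=\frac{\lambda-1}2,\quad s(z)=\frac12+\tau z,\quad z_0=\frac1\Delta-1,\quad z_1=\frac1\Delta+1 .$$

The map $s$ sends $0,1,z_0,z_1$ to $1/2,\lambda/2,1,\lambda$, respectively. Let $\mathbb H=\{\operatorname{Re}z>0\}$ and $\Sigma=[z_1,\infty)$. The ray $\Sigma$ will control the bias. The lines $\operatorname{Re}z=0$ and $\operatorname{Re}z=1$ will control the human and watermarked variances.

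Write the weights in (2) as $\rho_i=n^{-a_i}$, so that $a_j=0$ and $a_{1-j}=b$.

**Lemma A.2.** Suppose that $j=1$ and $b\ge0$, or that $j=0$ and $0\le b<1/2$. There are a continuous function $u:\overline{\mathbb H}\to[0,\frac{1+a_0}2]$ and a closed set $\Gamma\subseteq\{\operatorname{Re}z=1\}$ with the following properties.

1. The function $u$ is subharmonic in $\mathbb H$ and harmonic off $\Sigma\cup\Gamma$. Also $u(\bar z)=u(z)$.
2. We have $u=\frac{1+a_0}2$ on $\operatorname{Re}z=0$ and $u=a_1$ on $\Sigma$. On $\operatorname{Re}z=1$ we have $u\le\frac{1+a_1}2$, with equality on $\Gamma$.
3. The function $u$ is Hölder continuous of order $1/2$ on $\overline{\mathbb H}$ and Lipschitz on $[0,z_0]$.
4. We have $u(z_0)=\beta_j(b)$.

*Proof.* Let $\omega(z)=\frac2\pi\operatorname{Re}\arccos z$. This function is continuous on $\overline{\mathbb H}$, takes values in $[0,1]$, and is harmonic off $[1,\infty)$. It equals $1$ on the imaginary axis and $0$ on $[1,\infty)$. Moreover, $\omega(z_0/z_1)=2\kappa$.

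In each case below, $u$ attains its minimum on $\Sigma$, so the sub-mean-value inequality holds there. Property 3 follows by integrating along segments the bound

$$|\nabla u(z)|\le C(1+|z-z_1|^{-1/2}),\qquad z\notin\Sigma\cup\Gamma .\tag{5}$$

In the first two cases, (5) is immediate from the derivative of $\arccos$.

**Case 1: $j=0$ or $b=0$.** Take $\Gamma=\emptyset$ and $u(z)=b+(\frac12-b)\,\omega(z/z_1)$.

**Case 2: $j=1$ and $b\ge2\Delta/\pi$.** Let $\Gamma$ be the whole line $\operatorname{Re}z=1$, and set

$$u(z)=\begin{cases}\frac12+\frac b2(1-\operatorname{Re}z),&\operatorname{Re}z\le1,\\[2pt]\frac12\,\omega(\Delta(z-1)),&\operatorname{Re}z\ge1.\end{cases}$$

At $1+iy$, the horizontal derivative is $-b/2$ from the left and $-\Delta/(\pi\sqrt{1+\Delta^2y^2})$ from the right. The jump is nonnegative, so $u$ is subharmonic across $\Gamma$. Property 4 follows from $\Delta(z_0-1)=1-2\Delta$ and $\arccos(1-2\Delta)=2\arcsin\sqrt\Delta$.

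**Case 3: $j=1$ and $0<b<2\Delta/\pi$.** Put $A=\cos\phi_1/b$, $v_0=\tan\phi_0$, $v_1=\tan\phi_1$, and

$$Z(v)=\tfrac2\pi(\arctan v+Av),\qquad v\in\mathbb H .$$

The equations defining $\phi_0$ and $\phi_1$ say that $Z(v_0)=z_0$ and $Z(v_1)=z_1$.

*Step 1: The image of $Z$.* The map $Z$ takes $\mathbb H$ into itself and tends to infinity at $\pm i$ and at $\infty$. Its other boundary values are

$$Z(iy)=\begin{cases}\frac{2i}\pi(\operatorname{artanh}y+Ay),&|y|<1,\\[2pt]1+\frac{2i}\pi(\operatorname{arcoth}y+Ay),&|y|>1.\end{cases}$$

For $y>1$, the imaginary part decreases from infinity to a minimum $T>0$ and then increases to infinity. Let $\Gamma=\{1+iy:|y|\ge T\}$.

By the argument principle, the number of preimages is constant on the connected set $\mathbb H\setminus\Gamma$. It is one near $z=0$, because $v=0$ is the only zero of $Z$ on $\overline{\mathbb H}$ and $Z'(0)>0$. No interior point is mapped to $\Gamma$, since some nearby values off $\Gamma$ would then have two preimages. Hence $Z$ maps $\mathbb H$ conformally onto $\mathbb H\setminus\Gamma$. It sends $[v_1,\infty)$ to $\Sigma$ and preserves the sign of the imaginary part.

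*Step 2: Definition of $u$.* The function $\sigma(v)=\sin(\arctan v)$ maps $\mathbb H$ conformally onto $\mathbb H\setminus[1,\infty)$. Its boundary value at $iy$ is imaginary for $|y|<1$, and real and greater than $1$ for $|y|>1$. Define

$$u(Z(v))=\frac12\,\omega\Big(\frac v{v_1}\Big)+\frac b2\,\omega\Big(\frac{\sigma(v)}{\sigma(v_1)}\Big).$$

This function is symmetric and harmonic off $\Sigma\cup\Gamma$. It vanishes on $\Sigma$. It extends continuously with value $(1+b)/2$ on the imaginary axis and value $1/2$ on $\Gamma$. Evaluating at $v_0$ gives property 4.

*Step 3: The gradient.* Off $[v_1,\infty)$, the function $u\circ Z$ is the real part of

$$U(v)=\frac1\pi\arccos\frac v{v_1}+\frac b\pi\arccos\frac{\sigma(v)}{\sigma(v_1)} .$$

We have $b\sqrt{1+v_1^2}=1/A$ and

$$\sigma(v_1)^2-\sigma(v)^2=\frac{v_1^2-v^2}{(1+v_1^2)(1+v^2)}.$$

Therefore, with the principal square root,

$$U'(v)=-\frac{A+(1+v^2)^{-1}}{\pi A\sqrt{v_1^2-v^2}}=-\frac{Z'(v)}{2A\sqrt{v_1^2-v^2}}.$$

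It follows that

$$(u_x-iu_y)(Z(v))=-\frac1{2A\sqrt{v_1^2-v^2}}.\tag{6}$$

Since $|v_1^2-v^2|\ge v_1|v-v_1|\ge c\min\{1,|Z(v)-z_1|\}$, this proves (5). It also shows that $u_y>0$ when $\operatorname{Im}v>0$. Thus $u(1+iy)$ increases to $1/2$ as $y$ goes from $0$ to $T$, which completes property 2.

*Step 4: Subharmonicity on $\Gamma$.* A point $1+iy$ with $y>T$ has two boundary preimages $iy_-$ and $iy_+$, where $1<y_-<y_+$. The derivative $Z'$ is negative at $iy_-$ and positive at $iy_+$. These preimages therefore correspond to the left and right sides of $\Gamma$, respectively. By (6), the jump of $u_x$ from left to right is

$$\frac1{2A}\Big(\frac1{\sqrt{v_1^2+y_-^2}}-\frac1{\sqrt{v_1^2+y_+^2}}\Big)>0 .$$

By this and symmetry, $u$ is subharmonic across $\Gamma\setminus\{1\pm iT\}$. The two remaining points are removable because $u$ is continuous. ∎

We use the maximum principle for functions that are bounded above on subdomains of $\mathbb H$. No condition at infinity is then needed.

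*Proof of Corollary 4.4.* Take $j=1$. The maximum principle on $\mathbb H\setminus\Sigma$ gives $u(z)\le\frac{1+b}2\omega(z/z_1)$, so $\beta_1(b)\le(1+b)\kappa$. If $\Delta\le1/3$, then $\kappa\le1/3$ and $(1+b)\kappa\le\beta_0(b)$. This proves the formulas for $\alpha$.

For $b>0$, clearly $\beta_0(b)>\kappa$. In Case 2, the formula for $\beta_1$ gives $\beta_1(b)>\kappa$. In Case 3, the function $u(z)-\frac12\omega(z/z_1)$ is bounded and harmonic on the connected set $\mathbb H\setminus(\Sigma\cup\Gamma)$. It is nonnegative on the boundary and positive on the imaginary axis. It is therefore positive at $z_0$, so again $\beta_1(b)>\kappa$. ∎

### A.5 Proof of Theorem 4.3(a)

We use the following case of the Ohsawa–Takegoshi theorem [16], with the constant from [17].

> If $\varphi$ is bounded and subharmonic on the unit disc, there is a holomorphic function $\Phi$ on the disc with $\Phi(0)=1$ and $\int|\Phi|^2e^{-\varphi}\le\pi e^{-\varphi(0)}$. The integral is with respect to area.

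**Lemma A.3.** For $0\le b<1/2$ and $j\in\{0,1\}$, there is a real function $h$ with $\mu_0h=1$ and $\mathcal L_j(h)\le C\Lambda^3n^{-\beta_j(b)}$.

*Proof.* Let $u$ be as in Lemma A.2. Put $\beta=\beta_j(b)$, $\delta=\Lambda^{-2}$ and $z_*=z_0+2\delta$. By property 3, $n^{u}$ changes by at most a constant factor over distances $O(\delta)$.

Transfer the weight $2\Lambda u$ to the disc by the map $z\mapsto(z-z_*)/(z+z_*)$, and apply the theorem above. The function

$$G(z)=\Big(\frac{2z_*}{z+z_*}\Big)^2\,\Phi\Big(\frac{z-z_*}{z+z_*}\Big)$$

satisfies $G(z_*)=1$ and $\int_{\mathbb H}|G|^2n^{-2u}\le Cn^{-2\beta}$. The mean-value inequality on discs of radius $\delta$ gives

$$|G(z)|\le C\Lambda^2n^{u(z)-\beta},\qquad\operatorname{Re}z\ge\delta .$$

After replacing $G(z)$ by $\frac12(G(z)+\overline{G(\bar z)})$, we may assume that $G$ is real on the real axis.

Define $F$ by $F(s(z))=G(z+2\delta)$. Put $r_0=1/2-\tau\delta$ and $r_1=\lambda/2-\tau\delta$. Then $F(1)=1$, and Lemma A.2 gives

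$$|F(s)|\le C\Lambda^2n^{-\beta}\times\begin{cases}\sqrt{n/\rho_0},&\operatorname{Re}s\ge r_0,\\ \sqrt{n/\rho_1},&\operatorname{Re}s=r_1,\\ 1/\rho_1,&s\in[\lambda,\infty).\end{cases}\tag{7}$$

Since $F(s)/s^2=O(|s|^{-2})$ on $\operatorname{Re}s\ge r_0\ge1/4$, the inversion integral

$$h(x)=\frac1{2\pi i}\int_{\operatorname{Re}s=r}\frac{F(s)}{s^2}e^{sx}\,ds$$

does not depend on $r\ge r_0$. It is real, vanishes for $x<0$, and has Laplace transform $F(s)/s^2$ for $\operatorname{Re}s>r_0$. Consequently $\mu_0h=1$. For every $\Delta$-regular $P$,

$$|\mu_{1,P}h|=\Big|\sum_{w:P_w>0}P_w^2F(1/P_w)\Big|\le C\Lambda^2n^{-\beta}/\rho_1 .$$

Taking $r=r_i$ and using (7) gives

$$\rho_i\,h(x)^2\le C\Lambda^4n^{1-2\beta}e^{2r_ix},\qquad i=0,1.$$

The mean of $e^{2r_0x}$ under $\mu_0$ is $1/(2\tau\delta)$. Every $Q\in\mathcal Q$ is a mixture of exponential laws with rates $\ell\ge\lambda$. Under each of these laws, the mean of $e^{2r_1x}$ is $\ell/(\ell-\lambda+2\tau\delta)\le\lambda/(2\tau\delta)$. Hence

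$$\rho_0\,\mu_0h^2+\rho_1\sup_QQh^2\le C\Lambda^6n^{1-2\beta},$$

which proves the lemma. ∎

*Proof of Theorem 4.3(a).* The error of $\hat\varepsilon_{\rm cnt}$ is at most $m/n\le C\Lambda n^{-b}$. This settles the case $\alpha(b)=b$. That case includes all $b\ge1/2$, since then $\beta_0(b)\le b$.

Suppose that $b<1/2$. We have

$$n(\varepsilon-\hat\varepsilon_{\rm sw})=\sum_t\big(h_{\hat\theta_t}(Y_t)-1+\theta_t\big).$$

Given $\mathcal F_{t-1}$, the $t$-th term has mean $\theta_tQ_th_{\hat\theta_t}$. Its conditional variance is at most $\mu_0h_{\hat\theta_t}^2$ if $\theta_t=0$, and at most $Q_th_{\hat\theta_t}^2$ if $\theta_t=1$.

The expected fraction of positions with $(\theta_t,\hat\theta_t)=(i,j)$ is at most $1$ for $i=j$. By Lemma 3.2, it is at most $C\Lambda n^{-b}$ for $i\neq j$. Bounding the conditional means in $L^1$ and the martingale part in $L^2$, we obtain

$$\mathbb E|\hat\varepsilon_{\rm sw}-\varepsilon|\le C\Lambda\big(\mathcal L_0(h_0)+\mathcal L_1(h_1)\big)\le C\Lambda^4n^{-\min\{\beta_0(b),\beta_1(b)\}}.\qquad∎$$

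### A.6 Proof of Theorem 4.3(b)

A single exponential law need not belong to $\mathcal Q$. The next lemma shows that a bound over $\mathcal Q$ nevertheless controls each exponential term.

**Lemma A.4.** Let $q=1-\Delta$, and let $\psi:[0,q]\to\mathbb R$ be bounded with $\psi(0)=0$. If $|\sum_w\psi(P_w)|\le D$ for all $\Delta$-regular $P$, then $\|\psi\|_\infty\le8D$.

*Proof.* Let $r=\lceil1/q\rceil$ and $J=\lceil2/q\rceil$, so that $r+3\le J+2\le|\mathcal W|$. Suppose that $p=p_1+p_2+p_3\le q$ with all $p_i\ge0$. Complete both $(p)$ and $(p_1,p_2,p_3)$ to $\Delta$-regular distributions by adding $r$ entries equal to $(1-p)/r$. Comparing the two gives

$$\Big|\psi(p)-\sum_i\psi(p_i)\Big|\le2D .$$

In particular, $|\psi(x)|\le\|\psi\|_\infty/2+D$ for $x\le q/2$. The uniform distribution on $J$ tokens gives $|\psi(1/J)|\le D/J$.

Since $qJ<3$, every $p\le q$ can be written as $i/J+x$ with $i\in\{0,1,2\}$ and $0\le x\le q/2$. Hence $|\psi(p)|\le\|\psi\|_\infty/2+4D$, and the claim follows. ∎

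If $b\ge1/2$, apply Lemma A.1 with $i=\min\{k,\lfloor\sqrt{n/8}\,(2B)^{-L/2}\rfloor\}$. This gives $R_L(n,k)\ge c(2B)^{-L/2}n^{-b}$, which suffices.

Assume from now on that $b<1/2$, so that $\alpha(b)<1/2$. Choose $j$ to minimize $\beta=\beta_j(b)$, and take the corresponding $\rho_0,\rho_1,u,\Gamma$. On blocks of $L$ pivots, define

$$\nu_0=\mu_0^{\otimes L},\qquad\nu_1=Q_*^{\otimes L},\qquad\nu=\rho_0\nu_0+\rho_1\nu_1 .$$

The density of $Q_*$ is at least $e^{-\lambda x}$, and every density in $\mathcal Q$ is at most $|\mathcal W|e^{-\lambda x}$. Thus $\nu_0$ and all elements of $\mathcal Q_L$ have bounded densities with respect to $\nu$. For real $h\in L^2(\nu)$, put

$$\|h\|_*=\rho_1\sup_{Q\in\mathcal Q_L}|Qh|+n^{-1/2}\|h\|_{L^2(\nu)} .$$

**Step 1: An extrapolation inequality.** We claim that

$$|\nu_0h|\le Kn^\beta\|h\|_*,\qquad K=(C\Lambda/L)^{L/2}.\tag{8}$$

Normalize $\|h\|_*=1$. The function

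$$F(s)=\int_{(0,\infty)^L}h(x)\,e^{-s(x_1+\dots+x_L)}\,dx$$

is holomorphic for $\operatorname{Re}s>1/2$, and $F(1)=\nu_0h$. The Cauchy–Schwarz inequality gives

$$|F(s)|\le\frac{\sqrt{n/\rho_0}}{(2\operatorname{Re}s-1)^{L/2}},\qquad|F(s)|\le\frac{\sqrt{n/\rho_1}}{(2\operatorname{Re}s-\lambda)^{L/2}},$$

for $\operatorname{Re}s>1/2$ and $\operatorname{Re}s>\lambda/2$, respectively.

Next consider the bounded function $\Psi(p_1,\dots,p_L)=\int h(x)\prod_ie^{-x_i/p_i}\,dx$ on $[0,1-\Delta]^L$, set to zero if some $p_i=0$. Summing each argument over the entries of a $\Delta$-regular distribution gives $Qh$ for some $Q\in\mathcal Q_L$. Applying Lemma A.4 to one coordinate at a time, we get $|\Psi|\le8^L/\rho_1$. On the diagonal, this says that $|F(s)|\le8^L/\rho_1$ for real $s\ge\lambda$.

Let $\delta=L/\Lambda=o(1)$, and define

$$G(z)=(2\tau\delta)^{L/2}F(s(z+\delta)).$$

This function is bounded and holomorphic on $\mathbb H$ and continuous on its closure. Once $2\tau\delta\le1/64$, the three bounds on $F$ and property 2 of Lemma A.2 give $|G|\le n^u$ on the imaginary axis, on $\Gamma$ and on $\Sigma$. Off these sets, $\log|G|-\Lambda u$ is subharmonic and bounded above. The maximum principle therefore gives $|G|\le n^u$ throughout $\mathbb H$.

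Evaluate at $z_0-\delta$. Property 3 gives $n^{u(z_0-\delta)}\le e^{CL}n^\beta$, and (8) follows.

**Step 2: Approximating the human law.** Put $d=n^{-\alpha(b)}/(2K)$. Since $1\le K=n^{o(1)}$ and $\alpha(b)=\max\{b,\beta\}<1/2$, we have

$$d\le n^{-b},\qquad d\sqrt{n/L}\to\infty,\qquad d\,|\nu_0h|\le\tfrac12\|h\|_* .\tag{9}$$

Identify signed measures with their densities in $L^2(\nu)$, and consider

$$\mathcal C=\big\{c_+Q_+-c_-Q_-+V:\ c_\pm\in[0,\rho_1],\ Q_\pm\in\mathcal Q_L,\ \|V\|_{L^2(\nu)}\le n^{-1/2}\big\}.$$

This set is convex and has nonempty interior. Its support function at $h$ is at least $\|h\|_*$. If $d\nu_0\notin\mathcal C$, the Hahn–Banach theorem would give $h\ne0$ with $d\,\nu_0h\ge\|h\|_*$, contrary to (9). Hence there are $c_\pm,Q_\pm,V$ as above with

$$d\nu_0+c_-Q_-=c_+Q_++V.\tag{10}$$

The total mass $\bar V$ of $V$ satisfies $|\bar V|\le\sqrt{2/n}$, because $\nu$ has mass at most $2$.

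**Step 3: Two close mixtures.** Define

$$M=\tfrac1{100}(\nu+d\nu_0+c_-Q_-)+r\nu_j,\qquad M'=\tfrac1{100}(\nu+c_+Q_+)+r'\nu_j,$$

where $r,r'\ge0$ make both total masses equal to one. By (10),

$$r'-r=\frac{\bar V}{100},\qquad M-M'=\frac{V-\bar V\nu_j}{100}.$$

Since $\rho_j=1$, we have $\|\nu_j\|_{L^2(\nu)}\le1$. Also $M'\ge\nu/100$. Therefore

$$\chi^2(M\,\|\,M')\le\frac{(1+\sqrt2)^2}{100\,n}\le\frac{0.06}n.\tag{11}$$

Regard each $\nu_0$ component as a human block, and each component in $\mathcal Q_L$ as a watermarked block with randomly chosen laws. In both mixtures, the label differs from $j$ with probability at most $n^{-b}/50$. By (9), the probabilities of the human label differ by

$$\frac{d-\bar V\,\mathbf 1\{j=0\}}{100}\ge\frac d{200}.$$

**Step 4: Reduction to testing.** Draw $N=\lfloor n/L\rfloor-1$ blocks independently, all from $M$ or all from $M'$. Give the remaining positions label $j$, with law $\mu_0$ or $Q_*$ accordingly. This defines two priors on fixed instances whose passages have length at least $L$. By (11), the two laws of the data have total variation distance at most $\frac12\sqrt{e^{0.06}-1}\le1/8$.

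Under either prior, Markov's inequality shows that more than $k$ blocks have label $1-j$ with probability at most $1/50$. The prior means of $\varepsilon$ differ by at least $d/400$, because $NL\ge n/2$. The prior variances are at most $L/n=o(d^2)$. Hence, with probability at least $7/8$ under each prior, $S\le2k$ and $\varepsilon$ lies within $d/1600$ of its prior mean.

Given an estimator, select the prior whose mean is closer to $\hat\varepsilon$. The two error probabilities of this test sum to at least $7/8$. Under one of the priors, the test therefore errs on the event just described with probability at least $1/4$. When this happens, the instance is admissible and $|\hat\varepsilon-\varepsilon|\ge d/1600$. Thus $R_L(n,k)\ge d/6400$, which is the asserted bound after enlarging $C$. ∎

### A.7 Proof of Theorem 4.5

**Lower bounds.** Lay out $k+1$ stretches of length at least $L$, with known alternating labels and known laws. Separate consecutive stretches by single positions. For any labels at these $k$ positions, the text has $k$ switches and all its passages have length at least $L$. The known stretches carry no information about the single positions, so

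$$R_L(n,k)\ge\frac kn\,R_1(k,k).$$

Apply Theorem 4.1, Theorem 4.2, or Theorem 4.3(b) with $b=0$ and $L=1$, to a text of length $k$. For bounded $k$, it is enough to note that $R_1(k,k)>0$, because $Q_*\ll\mu_0$.

**Upper bounds.** Put $W=\lceil2\eta^{-2}\log n\rceil$. Divide the text into consecutive blocks $I_i$ with lengths in $[W,2W)$, and let $\psi_i$ be their tests. Call a block *pure* if its labels are all equal. With probability at least $1-n^{-3}$, the test of every pure block equals its label. Call this event $\mathcal G$.

Fix $h$ with $\mu_0h=1$, and estimate the watermarked count of each block as follows.

- For the first and last blocks, which are pure, use $\psi_i|I_i|$.
- For any other block with $\psi_{i-1}=\psi_{i+1}$, use $\psi_{i-1}|I_i|$.
- For a block with $\psi_{i-1}\ne\psi_{i+1}$, use $\sum_{t\in I_i}(1-h(Y_t))$.

Add these estimates, divide by $n$, and project onto $[0,1]$.

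Three consecutive blocks contain at most one switch, because $L\ge6W$. If that switch lies inside $I_i$, the two neighbors are pure with opposite labels, so the third rule applies on $\mathcal G$. Otherwise $I_i$ is pure and has a pure neighbor with the same label. The second rule is therefore exact on $\mathcal G$ whenever it is used.

On $\mathcal G$, the third rule is used only for $i$ in the nonrandom set $\mathcal J$ of indices for which $I_{i-1}\cup I_i\cup I_{i+1}$ contains a switch. These blocks cover at most $N=12kW$ positions. On $\mathcal G$, the total counting error equals

$$\sum_{i\in\mathcal J}\mathbf 1\{\psi_{i-1}\ne\psi_{i+1}\}\sum_{t\in I_i}\big(1-h(Y_t)-\theta_t\big).$$

To bound the terms with even $i$, condition on the odd blocks. The indicators are then fixed, and the remaining pivots are independent with their original laws. Treating odd $i$ in the same way, we get

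$$nR_L(n,k)\le N\sup_Q|Qh|+2\sqrt N\Big(\mu_0h^2+\sup_QQh^2\Big)^{1/2}+n^{-2}.$$

With a known alternative, the function $h$ from Section A.2 makes this $O(\sqrt N)$. For the green-red list watermark, $h\equiv1$ makes it $O(N)$. For the Gumbel-max watermark, Lemma A.3 with $b=0$ and with $N$ in place of $n$ makes it $O(N^{1-\kappa}\log^3N)$. Since $N=O(k\log n)$, all three bounds follow. ∎
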